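\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lk}{\lambda^{(k)}}
\newcommand{\pk}{p^{(k)}}
\newcommand{\tp}{\tilde p}
\newcommand{\hn}{\hat\nu}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{de}{Definition}
\newtheorem{po}{Proposition}
\newtheorem{lemma}[po]{Lemma}
\newtheorem{theorem}[po]{Theorem}
\newtheorem{corollary}[po]{Corollary}

\title{Generic Convergence of Iterative Maximization\\ to Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riezler's Iterative Maximization algorithm estimates log-linear models from
incomplete data. It increases the likelihood at every step, and the limit
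points of its parameter sequence are critical points. Such a point need not be
a local maximum, and there need not be a limit point at all.

We show that for every property vector, every sample, almost every initial
model and almost every start, a run with a limit point converges geometrically
to a local maximum. The sample space may be infinite, the properties unbounded
and the model unidentifiable. For finite sample spaces we also treat runs whose
parameters diverge. For almost every initial model, the fitted probabilities of
the observations converge from every start. If the property functions are
positive, which can be arranged without changing the model, then from almost
every start all limit distributions are local maxima in their own log-linear
families, with a common radius. Examples show that neither exceptional null set
can be removed.
\end{abstract}

\section{Introduction}

\citet{R97} gave an algorithm, Iterative Maximization (IM), that fits a
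log-linear distribution on the proof trees of a constraint logic program to a
sample of unanalyzed queries. His main result (Theorem~6 there) says that each
step raises the likelihood unless the current parameter vector is a critical
point. He deduced (Proposition~8 there) that limit points of the parameter
sequence are critical. This leaves two questions.

\begin{enumerate}
\item If the parameters have a limit point, is it a local maximum, and how fast
is it approached?
\item If they have none, do the fitted probabilities settle down, and are their
limits optimal in any sense?
\end{enumerate}

Both questions matter when the fitted model is used to rank analyses. The
incomplete-data likelihood is not concave, so a critical point may be a saddle
or even a minimum. Moreover, the likelihood often improves when the probability
of some analyses is driven to zero. The parameters then diverge, and a
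statement about their limit points says nothing.

The IM algorithm joins the improved iterative scaling of \citet{DDL} to the EM
algorithm of \citet{DLR}. Like the classical EM theory of \citet{Wu}, the later
treatments of this combination by \citet{R00} and \citet{WSZ} guarantee
stationarity. Local rates for algorithms of this kind are studied by
\citet{SRG}. For EM in exponential families, \citet{KKS} give rates of approach
to stationarity, and geometric rates in regions of strong concavity. Methods
based on the {\L}ojasiewicz inequality show that bounded runs converge to a
single critical point \citep{AMA,Lange}.

The results closest to ours concern the avoidance of strict saddles, that is,
of critical points whose Hessian has a positive eigenvalue. \citet{Lee} showed
that many first-order methods converge to such points only from a null set of
starts. \citet{CJR} and \citet{MB25} require the Jacobian of the update to be
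nonsingular only almost everywhere, and \citet{MB26} allow time-dependent
updates. To pass from strict saddles to all saddles, one usually adds a generic
linear term to the objective; see \citet{DDJ} for a very general version.

There are three obstacles to applying this theory to IM. First, adding a linear
term can make the log-likelihood unbounded above, while perturbing the model
does not in general make the critical points isolated. Second, the Jacobian of
the IM update can be singular at every point. Third, these avoidance theorems
concern runs that stay near one fixed point, whereas IM can diverge from an
open set of starts.

We answer the two questions for almost every \emph{initial model}, the
reference distribution $p_0$ that IM takes as input. The algorithm itself is
not modified. Theorem~\ref{thm:interior} gives geometric convergence to a local
maximum for almost every run that has a limit point. It needs an arbitrarily
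small perturbation of only finitely many weights, even if there are infinitely
many proof trees. Theorem~\ref{thm:finite} covers finite sets of proof trees
with no assumption that the parameters are bounded or that the distributions
converge. Its optimality statement assumes that the expectations of the
properties stay away from zero. This is guaranteed once a positive constant is
added to each property function.

The main idea is to separate the queries that a critical point fits exactly
from those it does not. Generically the second group contributes a
nondegenerate critical point, and the first group contributes no direction of
ascent. Hence the number of directions of ascent is the same at all limit
distributions of a run, which is enough for an avoidance argument.

Section~\ref{sec:model} fixes the notation, and Sect.~\ref{sec:examples} shows
by examples what cannot be proved. Section~\ref{sec:regular} describes the
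critical points for generic initial models. The two theorems are proved in
Sect.~\ref{sec:convergence} and extended to queries of frequency zero in
Sect.~\ref{sec:unobserved}. Section~\ref{sec:conclusion} states what remains
open.

\section{Log-linear Models and Iterative Maximization}\label{sec:model}

Let $\Y$ be a finite set of queries with relative frequencies $\tp(y)>0$. Each
query has a nonempty countable set $X(y)$ of proof trees. These sets are
disjoint. We write $X(S)=\bigcup_{y\in S}X(y)$ and $\X=X(\Y)$. No other feature
of constraint logic programming is used, so the results apply to arbitrary
discrete incomplete data.

\begin{de}[log-linear model]
Let $\nu=(\nu_1,\dots,\nu_n):\X\to[0,\infty)^n$ be a vector of property
functions, none identically zero, and let $p_0:\X\to(0,\infty)$ be an initial
model. Put $Z(\lambda)=\sum_x p_0(x)e^{\lambda\cdot\nu(x)}$, and let $\Lambda$
be the interior of $\{Z<\infty\}$, assumed nonempty. For $\lambda\in\Lambda$
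put
\[
p_\lambda(x)=\frac{p_0(x)e^{\lambda\cdot\nu(x)}}{Z(\lambda)},\qquad
p_\lambda(y)=\sum_{x\in X(y)}p_\lambda(x),\qquad
L(\lambda)=\sum_y\tp(y)\log p_\lambda(y).
\]
\end{de}

The set $\Lambda$ is convex, and $L$ is real analytic on it. The scale of $p_0$
is irrelevant, so we do not normalize it. We write $p[f]$ for an expectation,
$|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may
change from line to line. ``Null'' and ``almost every'' refer to Lebesgue
measure.

Let $\nu_\#=\sum_i\nu_i$. For $p=p_\lambda$ put
\[
\mu_y=p[\nu\mid y],\qquad a=\sum_y\tp(y)\mu_y,\qquad b=p[\nu],
\]
\[
r(y)=\tp(y)-p(y),\qquad D=\diag\bigl(p[\nu_i\nu_\#]\bigr).
\]
The gradient and the Hessian of $L$ are
\[
\nabla L=a-b=\sum_y r(y)\mu_y,\qquad
H=\sum_y\tp(y)\Cov_p(\nu\mid y)-\Cov_p(\nu).
\]
Expanding $v^TDv-p[(v\cdot\nu)^2]$ gives the identity
\begin{equation}\label{eq:psd}
v^T(D+H)v=\sum_{i<j}p[\nu_i\nu_j](v_i-v_j)^2+(b\cdot v)^2
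+\sum_y\tp(y)\Var_p(v\cdot\nu\mid y).
\end{equation}

Put $\phi_i(\lambda,t)=p_\lambda[\nu_ie^{t\nu_\#}]$. Where it is finite, this
function is strictly increasing in $t$, and it tends to $0$ as $t\to-\infty$.
To ensure that the algorithm is defined, we assume that the finite values of
$\phi_i(\lambda,\cdot)$ are unbounded for every $i$ and $\lambda\in\Lambda$.
This holds whenever $\Lambda=\R^n$. Neither this assumption nor $\Lambda$ is
affected by a change in finitely many weights $p_0(x)$.

\begin{de}[iterative maximization; \citealp{R97}]
Let $\gamma_i(\lambda)$ be the unique solution of
\begin{equation}\label{eq:update}
\phi_i(\lambda,\gamma_i)=a_i(\lambda),
\end{equation}
and put $\M(\lambda)=\lambda+\gamma(\lambda)$. The run with start
$\lambda^{(0)}\in\Lambda$ is the sequence $\lambda^{(k+1)}=\M(\lk)$. Its
distributions are $\pk=p_{\lk}$.
\end{de}

The step $\gamma_i$ maximizes the concave function
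\[
A_i(t)=a_it-p_\lambda\bigl[\nu_i(e^{t\nu_\#}-1)/\nu_\#\bigr],
\]
where trees with $\nu_\#=0$ contribute zero. We have $A_i(0)=0$,
$A_i'=a_i-\phi_i$ and $A_i'(0)=\partial_iL$. Jensen's inequality and
$\log s\le s-1$ give Riezler's bound (his Lemma~3):
\begin{equation}\label{eq:aux}
L(\lambda+v)-L(\lambda)\ \ge\ a\cdot v+1-p_\lambda[e^{v\cdot\nu}]\ \ge\
\sum_iA_i(v_i).
\end{equation}
The second inequality holds for all $v$. It shows that $Z$ is finite near
$\M(\lambda)$, so $\M$ maps $\Lambda$ into itself. By the implicit function
theorem, $\M$ is analytic. Its fixed points are the critical points of $L$.
Differentiating \eqref{eq:update} at such a point gives
\begin{equation}\label{eq:jac}
\gamma'=D^{-1}H,\qquad \M'=D^{-1}(D+H).
\end{equation}
We say that a run converges \emph{geometrically} to $\bar\lambda$ if
$|\lk-\bar\lambda|\le Ce^{-ck}$. The constants may depend on the run.

If $\X$ is finite, the formulae for $L$, $\nabla L$, $H$ and $D$ make sense for
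every distribution $p$ with all $p(y)>0$, even if some trees have probability
zero. Put
\[
p^v(x)=p(x)e^{v\cdot\nu(x)}/p[e^{v\cdot\nu}].
\]
We call $\{p^v:v\in\R^n\}$ the \emph{log-linear family of} $p$. Then
$\nabla L(p)$ and $H(p)$ are the derivatives of $v\mapsto L(p^v)$ at $0$, and
$(p_\lambda)^v=p_{\lambda+v}$.

\section{Critical Points and Local Maxima}\label{sec:examples}

A random start alone does not lead IM to a local maximum. Consider the program
of Fig.~\ref{fig:program}, with the queries $y_1:s(Z)\,\&\,Z=1$ and
$y_0:s(Z)\,\&\,Z=0$. It makes three binary choices, and the query reveals their
parity.

\begin{figure}[htbp]
\centering
\begin{tabular}{ll}
\texttt{11} & $s(Z)\leftarrow q(U)\;\&\;q(V)\;\&\;q(W)\;\&\;Z=(U+V+W)\bmod 2.$\\
\texttt{21} & $q(U)\leftarrow U=0.$\\
\texttt{22} & $q(U)\leftarrow U=1.$
\end{tabular}
\caption{A parity program}\label{fig:program}
\end{figure}

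Let $p_0$ be uniform on the eight proof trees, and let a single property count
the uses of clauses \texttt{11} and \texttt{22}. Then
$p_\lambda(y_1)=\frac12(1+\tanh^3(\lambda/2))$. For any sample with
$\tp(y_1)>\frac12$, we have $L'>0$ on $(-\infty,0)$, and $0$ is a critical
point near which $L$ is strictly increasing. Equation \eqref{eq:update} reads
$Z'(\M(\lambda))=Z(\lambda)a(\lambda)$. Since $Z$, $Z'$ and $a$ are positive
and increasing, $\M$ is strictly increasing. Hence $\lambda<\M(\lambda)<0$ for
all $\lambda<0$. Every run with a negative start therefore converges to $0$,
which is not a local maximum. The convergence is not geometric, because
$\M'(0)=1$. So some initial models must be excluded, even for generic samples.

Some starts must be excluded as well. With two binary choices in place of three
we get $p_\lambda(y_0)=\frac12(1+\tanh^2(\lambda/2))$. If $\tp(y_0)>\frac12$,
then $L'(0)=0$ and $L''(0)>0$. A fixed point that is a local minimum thus
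exists for all $p_0$ near the uniform distribution.

Finally, divergence is not exceptional. Let $X(y_1)=\{x_1,x_2\}$ and
$X(y_0)=\{x_3,x_4\}$. Give the four trees the property vectors $(1,1)$,
$(3,2)$, $(1,1)$, $(2,1)$, and any initial weights $w_1,\dots,w_4$ with
$w_1/(w_1+w_3)<\tp(y_1)$. With $s=e^{\lambda_1}$ and
$t=e^{\lambda_1+\lambda_2}$ we have $p_\lambda\propto(w_1,w_2st,w_3,w_4s)$ and
\[
\nabla L=r(y_1)\bigl(p(x_2\mid y_1)\,(2,1)-p(x_4\mid y_0)\,(1,0)\bigr).
\]
For small $s$ and $t$ this gives $\partial_1L\le-cs$ and
$0<\partial_2L\le Cst$. All property values lie in $[1,3]$, so by
\eqref{eq:update} the ratio $\gamma_i/\partial_iL$ lies between two positive
constants. Once $s$ and $t$ are small enough, both therefore decrease, and
$s\to0$. The parameters diverge, and $\pk$ tends to the distribution
proportional to $(w_1,0,w_3,0)$.

The distributions proportional to $(w_1,\varepsilon,w_3,0)$ also lie in the
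closure of this model, and for small $\varepsilon>0$ they have a higher
likelihood. Thus, even generically, a limit need not be a local maximum on the
closure of the model. We will prove local maximality in the log-linear family
of the limit.

\section{Regular Initial Models}\label{sec:regular}

This section concerns the likelihood only. Its arguments do not involve $\M$,
and they remain valid if some $\nu_i$ vanishes identically.

We first separate the contributions of the queries by the familiar passage from
a multinomial to a Poisson likelihood \citep[see][]{Baker}. Put $\hn=(1,\nu)$
and $\hat\mu_y=(1,\mu_y)$. For $\xi=(\xi_0,\lambda)\in\R\times\Lambda$ and
$S\subseteq\Y$ define
\[
w_\xi(x)=p_0(x)e^{\xi\cdot\hn(x)},\qquad Z_y=\sum_{x\in X(y)}w_\xi(x),\qquad
\ell_S=\sum_{y\in S}\bigl(\tp(y)\log Z_y-Z_y\bigr).
\]
With $\sigma=\xi_0+\log Z(\lambda)$ we have
\begin{equation}\label{eq:poisson}
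\ell_\Y(\xi)=L(\lambda)+\sigma-e^\sigma .
\end{equation}
So the critical points $\bar\lambda$ of $L$ correspond to the critical points
$\bar\xi$ of $\ell_\Y$, where $\sigma=0$ and $w_{\bar\xi}=p_{\bar\lambda}$. Let
$V_S$ be the linear span of $\hn(X(S))$. The function $\ell_S$ depends only on
the orthogonal projection $u$ of $\xi$ onto $V_S$.

\begin{de}[residual part, regular initial model]
The misfit set of a distribution $p$ is $S=\{y:p(y)\ne\tp(y)\}$. The residual
part of $p$ consists of $S$ and the restriction of $p$ to $X(S)$. The initial
model $p_0$ is regular if, at every critical point $\bar\xi$ with misfit set
$S$, the map
\[
G_S=\Bigl(\nabla\ell_S,\ \bigl(Z_y-\tp(y)\bigr)_{y\notin S}\Bigr):\
\R\times\Lambda\to V_S\times\R^{\Y\setminus S}
\]
has a surjective derivative.
\end{de}

Fix a finite set $E\subseteq\X$ such that $\nu(E\cap X(y))$ and $\nu(X(y))$
have the same affine hull for every $y$. At most $(n+1)|\Y|$ trees are needed.
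Proposition~\ref{prop:generic} shows that it suffices to perturb their weights.
Multiplying these by factors in $[e^{-\varepsilon},e^\varepsilon]$ changes $L$
by at most $2\varepsilon$, uniformly on $\Lambda$.

\begin{po}\label{prop:generic}
Fix the weights $p_0(x)$ for $x\notin E$. Then $p_0$ is regular for almost
every choice of the weights on $E$.
\end{po}

\begin{proof}
We use the transversality theorem \citep{GP}: if $0$ is a regular value of a
smooth map $G(\xi,\theta)$ on an open set, then it is a regular value of
$G(\cdot,\theta)$ for almost every $\theta$.

Fix $S$ and put $\theta_x=\log p_0(x)$ for $x\in E$. Let $q_y=\tp(y)/Z_y$, and
consider $G_S$ on the open set of pairs $(\xi,\theta)$ with $q_y\ne1$ for all
$y\in S$. We show that its derivative in $\theta$ is already surjective.

If $x\in E\cap X(y)$ and $y\notin S$, then $\partial G_S/\partial\theta_x$ is
$w_\xi(x)$ times the unit vector of the coordinate $y$. These vectors span the
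second factor. Now let $y\in S$. Since
\begin{equation}\label{eq:gradl}
\nabla\ell_{\{y\}}=(q_y-1)\sum_{x\in X(y)}w_\xi(x)\hn(x),
\end{equation}
we obtain, for $x\in E\cap X(y)$,
\[
\frac{\partial G_S}{\partial\theta_x}=w_\xi(x)\,(h_x,0),\qquad
h_x=(q_y-1)\hn(x)-q_y\hat\mu_y .
\]
By the choice of $E$, we can write $\hat\mu_y=\sum_x\alpha_x\hn(x)$ with
$x\in E\cap X(y)$ and $\sum_x\alpha_x=1$. Then $\sum_x\alpha_xh_x=-\hat\mu_y$.
The span of the $h_x$ thus contains $\hat\mu_y$. As $q_y\neq1$, it contains
$\hn(E\cap X(y))$ and hence $\hn(X(y))$. Taking all $y\in S$ gives $V_S$.

Consequently, for almost every $\theta$, zero is a regular value of each of the
finitely many maps $G_S$ on its open set. A critical point with misfit set $S$
lies in that open set. It is a zero of $G_S$, because \eqref{eq:gradl} vanishes
for $y\notin S$.
\end{proof}

Regularity does not make critical points isolated. For instance, the exact
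fits, if there are any, form a manifold of dimension $n+1-|\Y|$.
Lemma~\ref{lem:normal} lists what does follow. Its proof shows that $L$ is a
Morse--Bott function, for which part (i) is a standard consequence.

\begin{lemma}\label{lem:normal}
Let $p_0$ be regular, let $\bar\lambda$ be a critical point, and put
$p=p_{\bar\lambda}$.
\begin{enumerate}
\item[(i)] $|L(\lambda)-L(\bar\lambda)|\le C|\nabla L(\lambda)|^2$ near
$\bar\lambda$.
\item[(ii)] Let $S$ be the misfit set of $p$. The function
$f(\zeta)=\ell_S(\bar\xi+\zeta)$ is determined by the residual part of $p$. The
matrices $H(\bar\lambda)$ and $\nabla^2f(0)$ have the same number of positive
eigenvalues.
\item[(iii)] If this number is zero, there is $\rho>0$ with
$L(\bar\lambda+v)\le L(\bar\lambda)$ for $|v|\le\rho$. For finite $\X$, the
radius $\rho$ depends only on $f$ and on an upper bound for $|\nu|$.
\item[(iv)] If $S=\emptyset$, the vectors $\hat\mu_y$ are linearly independent.
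\item[(v)] Only countably many residual parts occur at critical points.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=(Z_y)_{y\notin S}$, and let $T$ be the restriction of
$\nabla^2\ell_S(\bar\xi)$ to $V_S$. The derivative of $G_S$ at $\bar\xi$ is the
derivative of $\xi\mapsto(u,z)$ followed by $T\oplus I$. By regularity, $T$ is
invertible and $\xi\mapsto(u,z)$ is a submersion at $\bar\xi$. We may therefore
complete $(u,z)$ to a local system of coordinates, in which
\begin{equation}\label{eq:normal}
\ell_\Y=\ell_S(u)+\sum_{y\notin S}\bigl(\tp(y)\log z_y-z_y\bigr).
\end{equation}
The right side depends on $(u,z)$ alone. Its Hessian in these variables at the
critical point is the invertible matrix $T\oplus\diag(-1/\tp(y))$.

(i) By \eqref{eq:normal} and Taylor's formula,
$|\ell_\Y-\ell_\Y(\bar\xi)|\le C|\nabla\ell_\Y|^2$ near $\bar\xi$. Up to the
constant, this inequality does not depend on the coordinates. Use the
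coordinates $(\sigma,\lambda)$ of \eqref{eq:poisson} and set $\sigma=0$.

(ii) The first claim follows from
$Z_y(\bar\xi+\zeta)=\sum_{x\in X(y)}p(x)e^{\zeta\cdot\hn(x)}$. By
\eqref{eq:poisson} and \eqref{eq:normal}, the matrices $(-1)\oplus H$ and
$T\oplus\diag(-1/\tp(y))\oplus0$ are congruent, which gives the second.

(iii) Now $T$ is negative definite, and $f$ is constant along $V_S^\perp$. So
$f(\zeta)\le f(0)$ on a ball $|\zeta|\le\rho'$. Each term with $y\notin S$ is
at its global maximum at $\bar\xi$. Hence
$\ell_\Y(\bar\xi+\zeta)\le\ell_\Y(\bar\xi)$ on that ball. Take
$\zeta=(-\log p[e^{v\cdot\nu}],v)$, which keeps $\sigma=0$, and apply
\eqref{eq:poisson}. For finite $\X$, the radius $\rho'$ depends only on $f$,
and $|\zeta|\le(1+\max|\nu|)|v|$.

(iv) The rows of the derivative of $G_\emptyset$ are $p(y)\hat\mu_y$.

(v) For fixed $S$, the residual part is determined by the projection $\bar u$
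of $\bar\xi$. This is a nondegenerate critical point of $\ell_S$ on an open
subset of $V_S$. Such points are isolated, so there are countably many.
\end{proof}

\section{Convergence to Local Maxima}\label{sec:convergence}

We first bound the steps of the algorithm, then show that a certain kind of
unstable run is exceptional, and finally combine these facts with
Sect.~\ref{sec:regular}.

\subsection{Step Sizes}

Lemma~\ref{lem:steps} is a quantitative form of the hill-climbing property.

\begin{lemma}\label{lem:steps}
\begin{enumerate}
\item[(i)] Near a critical point, $|\gamma|\le C|\nabla L|$ and
\begin{equation}\label{eq:gain}
L(\M(\lambda))-L(\lambda)\ge c|\nabla L(\lambda)|^2 .
\end{equation}
\item[(ii)] Let $\X$ be finite. Along any run, \eqref{eq:gain} holds,
$\pk(y)\ge c$ and $|\gamma|\le C|r|$. Moreover $\nabla L(\lk)\to0$ and
$p^{(k+1)}-\pk\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
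In both cases there are $t_0$ and $C$, independent of $\lambda$, with
$|A_i''|\le C$ on $[-t_0,t_0]$ and $|\partial_iL|\le Ct_0$. Then
\[
A_i(\gamma_i)\ge A_i(\partial_iL/C)\ge(\partial_iL)^2/(2C),
\]
and \eqref{eq:aux} gives \eqref{eq:gain}. Next,
$\partial_iL=\phi_i(\lambda,\gamma_i)-\phi_i(\lambda,0)$. Near a critical
point, $\gamma_i$ is small and $\partial_t\phi_i\ge c$, which proves (i).

In (ii), the inequalities $\tp(y)\log\pk(y)\ge L(\lk)\ge L(\lambda^{(0)})$ give
$\pk(y)\ge c$. The ratio $a_i/b_i$ is a weighted mean of the numbers
$\tp(y)/\pk(y)$. It therefore lies in an interval $[c,C]$, and
$|a_i/b_i-1|\le C|r|$. By \eqref{eq:update} it is also a weighted mean of
$e^{\gamma_i\nu_\#(x)}$ over the trees with $\nu_i(x)>0$. As the positive
values of $\nu_\#$ are bounded below,
\[
|\gamma_i|\le C|\log(a_i/b_i)|\le C|a_i/b_i-1| .
\]
So $\gamma$ is bounded, $|\gamma|\le C|r|$, and
$b_i|\gamma_i|\le C|\partial_iL|$. Since $L\le0$, \eqref{eq:gain} gives
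$\nabla L(\lk)\to0$. Finally,
$\pk[\,|e^{\gamma\cdot\nu}-1|\,]\le C\sum_ib_i|\gamma_i|\to0$, which implies
$p^{(k+1)}-\pk\to0$.
\end{proof}

Lemma~\ref{lem:loj} is the standard argument of {\L}ojasiewicz, in the discrete
form given by \citet{AMA}. We include it for completeness.

\begin{lemma}\label{lem:loj}
If a run has a limit point $\bar\lambda\in\Lambda$, then $\bar\lambda$ is
critical and the run converges to it. If $p_0$ is regular, the convergence is
geometric.
\end{lemma}

\begin{proof}
The gaps $e_k=L(\bar\lambda)-L(\lk)$ decrease to $0$. By continuity,
$L(\M(\bar\lambda))=L(\bar\lambda)$, so $\bar\lambda$ is critical by
\eqref{eq:aux}. For the same reason, the run is eventually constant if some
$e_k$ vanishes. Suppose that none does.

The gradient inequality of \citet{Loj} for analytic functions provides
$\alpha\in[\frac12,1)$ with $|L-L(\bar\lambda)|^\alpha\le C|\nabla L|$ near
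$\bar\lambda$. While $\lk$ lies in a small ball around $\bar\lambda$,
Lemma~\ref{lem:steps}(i) gives
\[
e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)e_k^{-\alpha}(e_k-e_{k+1})
\ge c\,|\lambda^{(k+1)}-\lk| .
\]
Sum this from an index at which $|\lk-\bar\lambda|$ and $e_k$ are sufficiently
small. The run then never leaves the ball and has finite length, and
$|\lk-\bar\lambda|\le Ce_k^{1-\alpha}$. For regular $p_0$,
Lemma~\ref{lem:normal}(i) allows $\alpha=\frac12$, and \eqref{eq:gain} gives
$e_{k+1}\le(1-c)e_k$.
\end{proof}

\subsection{Unstable Runs}

The map $\M$ can send all of $\Lambda$ into a null set. For example, take two
queries with one proof tree each, and the two indicator functions as
properties. Then $\M'$ has rank one everywhere. Lemma~\ref{lem:rank} identifies
the directions that $\M$ collapses and shows that iteration collapses no
others.

\begin{lemma}\label{lem:rank}
There is an analytic submersion $\pi:\Lambda\to\R^d$ such that $\M$ is constant
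on the fibres of $\pi$, and such that the condition
\begin{equation}\label{eq:null}
(\pi\circ\M^k)^{-1}(N)\text{ is null for every null set }N\subseteq\R^d
\text{ and every }k\ge0
\end{equation}
holds whenever $L$ has a critical point. If $\X$ is finite, \eqref{eq:null}
also holds for almost every $p_0$.
\end{lemma}

\begin{proof}
Let $U$ be the space of all $v\in\R^n$ such that $v\cdot\nu$ is constant on
each $X(y)$, and $v_i=v_j$ whenever some tree has $\nu_i\nu_j>0$. For $v\in U$
we have $v\cdot\nu(x)=v_i\nu_\#(x)$ whenever $\nu_i(x)>0$.

If $U=0$, let $\pi$ be the identity. Otherwise let $\pi(\lambda)$ consist of
the projection of $\lambda$ onto $U^\perp$ and the number $\log Z(\lambda)$. If
$0\ne v\in U$, then $(|v_1|,\dots,|v_n|)$ also lies in $U$ and has a positive
inner product with $b=\nabla\log Z$. So in both cases $\pi$ is a submersion,
with $\ker\pi'=U\cap b^\perp$.

Suppose that $\pi(\lambda+v)=\pi(\lambda)$. Then $v\in U$ and
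$p_{\lambda+v}=e^{v\cdot\nu}p_\lambda$. It follows that
$a(\lambda+v)=a(\lambda)$ and $\phi_i(\lambda+v,t)=\phi_i(\lambda,t+v_i)$.
Hence $\gamma(\lambda+v)=\gamma(\lambda)-v$, that is,
$\M(\lambda+v)=\M(\lambda)$.

Let $J=\M'$ at a critical point. By \eqref{eq:jac} and \eqref{eq:psd},
\[
\ker J=U\cap b^\perp=\ker\pi' .
\]
The matrix $J$ is similar to a symmetric matrix, so
$\ker(\pi'J^k)=\ker J^{k+1}=\ker J$. Thus $\pi\circ\M^k$ has rank $d$ at the
critical point. An analytic function on a connected open set either vanishes
identically or has a null zero set. Applied to a minor of the derivative, this
shows that $\pi\circ\M^k$ is a submersion outside a null set. Preimages of null
sets under submersions are null, which proves \eqref{eq:null}.

Now let $\X$ be finite. The space $U$ does not depend on $p_0$, and the
$d\times d$ minors of $(\pi\circ\M^k)'(0)$ are analytic in
$p_0\in(0,\infty)^\X$. If $p_0$ gives each $X(y)$ the mass $\tp(y)$, then $0$
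is critical, so one of these minors is nonzero. Hence, for almost every $p_0$,
all the maps $\pi\circ\M^k$ have rank $d$ at $0$. We conclude as before.
\end{proof}

\begin{de}[unstable run]
Property $i$ fades in a run if $\inf_k\pk[\nu_i]=0$. A run is unstable if it
satisfies both of the following conditions:
\begin{enumerate}
\item Either it converges in $\Lambda$, or $\X$ is finite and no property
fades.
\item All limit points of the matrices $H(\lk)$ have the same number $m\ge1$ of
positive eigenvalues.
\end{enumerate}
\end{de}

An unstable run need not approach a fixed point, and its directions of ascent
may keep turning. We follow them with an invariant family of cones, a classical
tool of hyperbolic dynamics \citep[see][]{KH}. Lebesgue's density theorem then
takes the place of a stable manifold theorem.

\begin{lemma}\label{lem:avoid}
If \eqref{eq:null} holds, the starts of unstable runs form a null set.
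\end{lemma}

\begin{proof}
Fix an unstable run, and write $D_k=D(\lk)$ and $H_k=H(\lk)$.

\emph{Uniform bounds.} We claim that $\gamma$, $D$, $D^{-1}$, $H$ and their
first two derivatives are bounded on balls of a fixed radius around the $\lk$,
uniformly in $k$, and that
\begin{equation}\label{eq:asym}
\gamma(\lk)\to0,\qquad \gamma'(\lk)-D_k^{-1}H_k\to0 .
\end{equation}
For a convergent run this follows from analyticity and \eqref{eq:jac}. In the
other case, let $\mathcal K$ be the closure of $\{\pk\}$. On the compact set
$\{p^v:p\in\mathcal K,\ |v|\le1\}$, all query probabilities and all $a_i$ and
$b_i$ are positive. So \eqref{eq:update} defines $\gamma$ there as a smooth
function of the distribution, which gives the bounds. By
Lemma~\ref{lem:steps}(ii), every limit point of $\pk$ has $\nabla L=0$. Hence
it has $\gamma=0$ and, as in \eqref{eq:jac}, $\gamma'=D^{-1}H$, the derivative
being taken in $v$. Compactness gives \eqref{eq:asym}.

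\emph{Splitting.} Put $B_k=D_k^{-1/2}H_kD_k^{-1/2}$. These symmetric matrices
are bounded, and $B_{k+1}-B_k\to0$. By \eqref{eq:psd}, their eigenvalues are at
least $-1$. By Sylvester's law of inertia, each of their limit points has
exactly $m$ positive eigenvalues. By compactness there is $\beta>0$ such that,
for large $k$, exactly $m$ eigenvalues of $B_k$ are at least $4\beta$ and the
others lie in $[-1,\beta]$.

Let $P_k$ be the orthogonal projection belonging to the first group, and let
$Q_k=I-P_k$. Because of the gap, $P_k$ is a fixed continuous function of $B_k$.
Hence $P_{k+1}-P_k\to0$.

\emph{Cones.} Let $\eta^{(k)}$, $k\ge K$, be another run, and put
\[
\delta_k=D_k^{1/2}(\eta^{(k)}-\lk),\qquad
\Delta_k=D_k^{1/2}\bigl(\gamma(\eta^{(k)})-\gamma(\lk)\bigr).
\]
Then $\delta_{k+1}=D_{k+1}^{1/2}D_k^{-1/2}(\delta_k+\Delta_k)$, and
$D_{k+1}^{1/2}D_k^{-1/2}\to I$. By Taylor's formula and \eqref{eq:asym}, there
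are $\varepsilon>0$, $K_0$ and $C_1\ge1$, independent of the second run, such
that $k\ge K_0$ and $|\delta_k|\le\varepsilon$ imply
$|\delta_{k+1}|\le C_1|\delta_k|$ and
\begin{align*}
|\Delta_k-B_k\delta_k|&\le\tfrac\beta2|\delta_k|,\\
|P_{k+1}\delta_{k+1}-(I+B_k)P_k\delta_k|&\le\tfrac\beta2|\delta_k|,\\
|Q_{k+1}\delta_{k+1}-(I+B_k)Q_k\delta_k|&\le\tfrac\beta2|\delta_k|.
\end{align*}
Suppose in addition that $\delta_k$ lies in the cone
$\mathcal C_k=\{\delta:|Q_k\delta|\le|P_k\delta|\}$. Then
$|\delta_k|\le2|P_k\delta_k|$, and therefore
\[
|P_{k+1}\delta_{k+1}|\ge(1+3\beta)|P_k\delta_k|,\qquad
|Q_{k+1}\delta_{k+1}|\le(1+2\beta)|P_k\delta_k| .
\]
In particular $\delta_{k+1}\in\mathcal C_{k+1}$. Also
$|B_k\delta_k|\ge4\beta|P_k\delta_k|\ge2\beta|\delta_k|$, so
$|\Delta_k|\ge\beta|\delta_k|$.

Choose a rational $\tau>0$ with
$2\tau\sup_k\|D_k^{1/2}\|<\beta\varepsilon/C_1$. Then choose $K\ge K_0$ such
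that $|\gamma(\lk)|\le\tau$ for all $k\ge K$. Let $\delta_K\in\mathcal C_K$
with $0<|\delta_K|<\varepsilon/C_1$. By the growth just shown, there is a first
$j\ge K$ with $|\delta_{j+1}|>\varepsilon$. It satisfies
$\delta_j\in\mathcal C_j$ and $\varepsilon/C_1<|\delta_j|\le\varepsilon$. Hence
$j>K$ and $|\Delta_j|>\beta\varepsilon/C_1$, which gives
\begin{equation}\label{eq:exit}
|\gamma(\eta^{(j)})|>\tau .
\end{equation}

\emph{Density points.} Consider the relatively closed set
\[
W_\tau=\{\lambda\in\Lambda:\ |\gamma(\M^i(\lambda))|\le\tau
\text{ for all }i\ge1\}.
\]
It contains $\lambda^{(K)}$. By \eqref{eq:exit}, it misses all nearby points of
an open cone with vertex $\lambda^{(K)}$. This cone is nonempty because
$m\ge1$. So $\lambda^{(K)}$ is not a density point of $W_\tau$.

The set $W_\tau$ is a union of fibres of $\pi$, and $\pi(W_\tau)$ is
$\sigma$-compact, hence measurable. A submersion is locally a coordinate
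projection up to a diffeomorphism, and diffeomorphisms preserve density points.
Therefore $\pi(\lambda^{(K)})$ is not a density point of $\pi(W_\tau)$.

Let $N_\tau$ be the set of points of $\pi(W_\tau)$ that are not density points
of it. This set depends only on $\tau$, and it is null by Lebesgue's density
theorem. We have shown that every unstable run starts in one of the countably
many sets $(\pi\circ\M^K)^{-1}(N_\tau)$. These are null by \eqref{eq:null}.
\end{proof}

\subsection{Runs with a Limit Point}

Theorem~\ref{thm:interior} answers question~1. It replaces the critical points
of Riezler's Theorem~6 and Proposition~8 by local maxima, and it adds a rate.

\begin{theorem}\label{thm:interior}
Let $\X$ be countable, and let the properties, the sample and the weights
outside $E$ be arbitrary. For almost every choice of the weights on $E$, the
following statements hold.
\begin{enumerate}
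\item[(i)] Every run with a limit point in $\Lambda$ converges to it
geometrically.
\item[(ii)] For almost every start, this limit, if it exists, is a local
maximum of $L$.
\item[(iii)] For almost every start and all $k$, we have
$L(\lambda^{(k+1)})\ge L(\lk)$, with equality iff $\lk$ is a local maximum
of $L$.
\end{enumerate}
Moreover, for every $p_0$ and almost every start, $H$ is negative semidefinite
at any limit point in $\Lambda$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loj}, a run with a limit point converges to a critical point.
If there is such a run, then \eqref{eq:null} holds by Lemma~\ref{lem:rank}. A
convergent run whose limiting Hessian has a positive eigenvalue is unstable, so
Lemma~\ref{lem:avoid} proves the last assertion.

By Proposition~\ref{prop:generic}, we may now assume that $p_0$ is regular.
Then (i) follows from Lemma~\ref{lem:loj}, and (ii) from
Lemma~\ref{lem:normal}(iii). The inequality in (iii) follows from
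\eqref{eq:aux}. Equality makes $\lk$ a fixed point and hence the limit of the
run, so (ii) applies. Conversely, a local maximum is a fixed point.
\end{proof}

\subsection{Arbitrary Runs}

Theorem~\ref{thm:finite} answers question~2 for finite $\X$. We say that the
properties are in \emph{general position} if any $n+1$ or fewer distinct trees
have linearly independent vectors $\hn(x)$. This holds for almost every table
of real property values.

\begin{theorem}\label{thm:finite}
Let $\X$ be finite, and let the properties and the sample be arbitrary. For
almost every $p_0$, the following statements hold.
\begin{enumerate}
\item[(i)] In every run, $p^*(y)=\lim_k\pk(y)$ exists for all $y$. If
$p^*(y)\ne\tp(y)$, then $\pk(x)$ converges for all $x\in X(y)$.
\item[(ii)] Every run with $p^*=\tp$ converges geometrically in $\Lambda$. If
the properties are in general position, every run does.
\item[(iii)] For almost every start, if no property fades, there is $\rho>0$
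such that every limit point $p$ of $\pk$ satisfies $L(p^v)\le L(p)$ for
$|v|\le\rho$. Equivalently,
\begin{equation}\label{eq:localmax}
\lim_{k\to\infty}\ \max_{|v|\le\rho}\bigl(L(\lk+v)-L(\lk)\bigr)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For each $F\subseteq\X$ that meets every $X(y)$, consider the model obtained by
restricting $p_0$ and $\nu$ to $F$. There are finitely many such models. By
Proposition~\ref{prop:generic} and Lemma~\ref{lem:rank}, for almost every $p_0$
all of them are regular and \eqref{eq:null} holds for the full model. Fix such
a $p_0$ and a run. Put $\xi^{(k)}=(-\log Z(\lk),\lk)$, so that
\begin{equation}\label{eq:loglin}
\log\bigl(\pk(x)/p_0(x)\bigr)=\xi^{(k)}\cdot\hn(x).
\end{equation}

Let $p$ be a limit point of $\pk$, with support $F$. By
Lemma~\ref{lem:steps}(ii), $F$ meets every $X(y)$ and $\nabla L(p)=0$. The
functions $\xi\cdot\hn$ on $F$ form a closed linear space, so
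\eqref{eq:loglin} shows that $p$ belongs to the model restricted to $F$. (This
is the usual description of the closure of a log-linear model; see
\citealp{FR}.) Thus $p$ is a critical point of a regular model, and
Lemma~\ref{lem:normal} applies to it.

(i) For $x\in X(y)$ define
\[
g_p(x)=\Bigl(\frac{\tp(y)}{p(y)}-1\Bigr)p(x).
\]
The residual part of $p$ determines $g_p$. Conversely, the sum of $g_p$ over
$X(y)$ is $\tp(y)-p(y)$, so $g_p$ determines all $p(y)$ and then the residual
part. By Lemma~\ref{lem:normal}(v), applied to each $F$, the sequence $g_{\pk}$
has only countably many limit points.

This sequence is bounded, and its increments tend to zero by
Lemma~\ref{lem:steps}(ii). The limit points of such a sequence form a connected
set \citep{Ost}. A countable connected subset of $\R^\X$ is a single point.
Hence all limit points of $\pk$ have the same residual part, which proves (i).

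(ii) Let $p^*=\tp$. By Lemma~\ref{lem:normal}(iv), the vectors $\hat\mu_y$ are
linearly independent at every limit point. Since
$\sum_yr(y)\hat\mu_y=(0,\nabla L)$, compactness gives $|r|\le C|\nabla L|$ at
$\lk$ for large $k$. The gap $e_k=\lim_jL(\lambda^{(j)})-L(\lk)$ satisfies
\[
e_k=\sum_y\tp(y)\log\frac{\tp(y)}{\pk(y)}\le\sum_y\frac{r(y)^2}{\pk(y)}
\le C|\nabla L(\lk)|^2 .
\]
Lemma~\ref{lem:steps}(ii) now gives $e_{k+1}\le(1-c)e_k$ and
$|\gamma(\lk)|\le C|\nabla L(\lk)|\le C\sqrt{e_k}$. The steps decay
geometrically, so the run converges geometrically.

Now let the properties be in general position, and let $p$ be a limit point
with support $F$. If $|F|\ge n+1$, then $\hn(F)$ spans $\R^{n+1}$. By
\eqref{eq:loglin} the parameters have a limit point, and Lemma~\ref{lem:loj}
applies. If $|F|\le n$, then the relation
$\sum_{x\in F}g_p(x)\hn(x)=(0,\nabla L(p))=0$ forces $g_p=0$. Thus $p^*=\tp$,
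which is the case already treated.

(iii) All limit points of the run have the same residual part. They therefore
have the same function $f$ in Lemma~\ref{lem:normal}(ii), even if their
supports differ, since trees of probability zero contribute nothing to $f$. So
their Hessians have a common number $m$ of positive eigenvalues. These Hessians
are exactly the limit points of $H(\lk)$.

If no property fades and $m\ge1$, the run is unstable, and by
Lemma~\ref{lem:avoid} its start lies in a null set. If $m=0$,
Lemma~\ref{lem:normal}(iii) provides one radius $\rho$ for all limit points.
The equivalence with \eqref{eq:localmax} holds because
$p\mapsto\max_{|v|\le\rho}L(p^v)-L(p)$ is continuous and nonnegative on the
compact closure of $\{\pk\}$.
\end{proof}

The condition on fading can be ensured in advance. By
Lemma~\ref{lem:steps}(ii), a property cannot fade if it is positive on all
proof trees of some query. Replacing $\nu_i$ by $\nu_i+\varepsilon$, for any
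$\varepsilon>0$, achieves this. The replacement changes the steps of the
algorithm, but it leaves every $p_\lambda$ and the function $L$ as they were.

Corollary~\ref{cor:start} shows that it is enough to randomize the initial
model and to start the algorithm there.

\begin{corollary}\label{cor:start}
Let $\X$ be finite and $\lambda^{(0)}=0$. If each property is positive on all
proof trees of some query, then for almost every $p_0$ the run satisfies
\eqref{eq:localmax} for some $\rho>0$. If the properties are in general
position, then for almost every $p_0$ the run converges geometrically to a
local maximum of $L$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:finite}, both conclusions hold for almost every $p_0$ and
almost every start. For the second one, note that no property fades in a
convergent run.

Let $N\subseteq\R^\X$ be the set of vectors $\theta=\log p_0$ for which the run
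from $0$ violates the conclusion in question. It is a Borel set, because the
iterates are continuous in $\theta$ and all constants may be taken rational.
The run for $\theta$ from $\lambda$ is a translate of the run for
$\theta+\lambda\cdot\nu$ from $0$. Hence
$\{(\theta,\lambda):\theta+\lambda\cdot\nu\in N\}$ is null. By Fubini's theorem
some translate of $N$ is null, and so is $N$.
\end{proof}

\section{Unobserved Queries}\label{sec:unobserved}

So far, as in \citet{R97}, the model was normalized over the proof trees of the
sampled queries. Boltzmann machines and other hidden-variable models also give
mass to observations that do not occur in the sample. To cover them, allow
$\tp(y)=0$, and assume that each property is positive on some tree of a query
with $\tp(y)>0$. Then $a_i>0$, and the update is defined.

\begin{po}
In this setting Theorem~\ref{thm:interior} remains valid. If $\X$ is finite and
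all property values are positive, parts (i) and (iii) of
Theorem~\ref{thm:finite} remain valid, and no property fades.
\end{po}

\begin{proof}
Read every term with a factor $\tp(y)=0$ as zero. In the definition of $U$,
require $v\cdot\nu$ to be constant only on the sets $X(y)$ with $\tp(y)>0$. An
unobserved query has $\ell_{\{y\}}=-Z_y$ and $q_y=0$, and it belongs to the
misfit set of every $p_\lambda$. With these conventions,
Sect.~\ref{sec:regular} and all steps leading to Theorem~\ref{thm:interior} are
unchanged. The proof of Theorem~\ref{thm:finite}(i) and (iii) used positive
frequencies in three further places.

First, they kept $a_i$ positive and $a_i/b_i$ in an interval $[c,C]$. Now $a_i$
and $b_i$ both lie between the least and the greatest value of $\nu_i$, which
serves the same purpose. The bound $|\gamma|\le C|r|$ is needed only for
part~(ii).

Second, they kept $\pk(y)$ away from zero. This remains true for the observed
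queries, which are the only ones whose probabilities occur in a logarithm or a
denominator. An unobserved query with no tree in $F$ is deleted from the model
restricted to $F$. On the trees of an unobserved query we have $g_p=-p$, so
$g_p$ is still continuous in $p$ and equivalent to the residual part.

Third, they were used to obtain \eqref{eq:null} when $L$ has no critical point.
Instead, choose $w\in\R^n$ such that distinct vectors $\nu(x)$ have distinct
inner products with $w$, and let $\lambda=sw$ with $s\to\infty$. Then
$p_\lambda$ and each conditional distribution $p_\lambda(\cdot\mid y)$
concentrate on a single value of $\nu$. The steps $\gamma_i$ remain bounded.
The partial derivatives in $\lambda$ of the two sides of \eqref{eq:update} are
sums of covariances of bounded functions of $\nu$, so they tend to zero, while
$\partial_t\phi_i\ge c$. Hence $\M'(sw)\to I$. By analyticity, $\det\M'\ne0$
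almost everywhere, so preimages of null sets under $\M$ are null. Since $\pi$
is a submersion, \eqref{eq:null} follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For almost every initial model and start, a run of the IM algorithm that has a
limit point converges geometrically to a local maximum. On finite sets of proof
trees, the query probabilities converge even when the parameters do not. With
positive property functions, the limit distributions are then local maxima in
their log-linear families. The examples of Sect.~\ref{sec:examples} show that
both null sets are necessary, and that these families cannot be replaced by the
closure of the model.

Compared with \citet{R97} and \citet{WSZ}, the conclusion is local maximality
in place of stationarity. Compared with the avoidance theorems of \citet{Lee},
\citet{CJR} and \citet{MB25,MB26}, the results are specific to log-linear
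models. In return, they exclude saddles of every kind, admit updates that are
singular everywhere, and apply to runs that approach no fixed point.

Three matters are not settled here. We do not know whether
Theorem~\ref{thm:finite}(iii) holds when properties fade; the matrices
$D_k^{-1}$ are then unbounded, and the proof of Lemma~\ref{lem:avoid} does not
apply. In a divergent run, we make no claim that the probabilities of the
individual trees of an exactly fitted query converge. Finally, for infinite
sets of proof trees, our results cover only runs with a limit point in
$\Lambda$.

\end{document}
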